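# Multiple Product Requires Depth Four Unless Threshold Circuits Collapse to Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about networks of linear threshold elements with small weights is how many layers they need to do arithmetic. The optimal depth is known for addition, multiple sum, multiplication, division, powering and sorting. For the product of $N$ $N$-bit numbers, it has been known since the early 1990s only that the answer is 3 or 4. We prove that the answer is 3 *if and only if* every constant-depth, polynomial-size threshold network can be simulated in depth 3 with polynomial size and small weights. The reason is that multiple product is *universal*. The output of any network with two hidden layers of small-weight elements and a linear output unit is a block of bits of one product of integers, whose digits are constants and copies of the inputs. A second ingredient is a way of randomizing a threshold circuit without adding depth. It gives a worst-case to average-case reduction at every level of the threshold hierarchy. The same methods characterize powering, and show that $\Delta$ nested levels of products need depth exactly $2\Delta+2$ unless the hierarchy collapses.

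## 1 Introduction

The depth of a neural network is its computation time. Siu and Bruck [18] showed that exponentially large weights can be traded for a few extra layers, and gave shallow small-weight networks for several arithmetic functions. Later work found the optimal depth of all the standard operations except one, the product of many numbers. We show that this remaining question is equivalent to asking whether a fourth layer ever adds power to a threshold network.

**Threshold Circuits:** Bits take the values 0 and 1, and $[\,\cdot\,]$ denotes the truth value of a statement. A threshold element computes $[w_0+\sum_i w_iy_i\ge 0]$. The *nodes* of a circuit are its inputs, which have depth 0, and its elements. The *weight* of a circuit with integer coefficients is its number of nodes plus the sum of all the $|w_i|$, including the $|w_0|$.

The class $\widehat{LT}_d$ consists of the families of functions with circuits of depth at most $d$ and polynomial weight. The class $LT_d$ allows polynomially many elements with arbitrary real coefficients. We write $TC^0=\bigcup_d\widehat{LT}_d$. Circuits are nonuniform. A function with many output bits belongs to a class if all its bits do, with a common polynomial bound.

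A *projection* replaces each input of a function by $0$, $1$, $x_i$ or $1-x_i$. We use three known results.

* (K1) Every threshold element with $k$ inputs can be realized with integer coefficients of $O(k\log k)$ bits [14].
* (K2) $LT_d\subseteq\widehat{LT}_{2d+1}$ for every fixed $d$ [18].
* (K3) The sum of $N$ $N$-bit numbers is in $\widehat{LT}_2$ [20].

**Networks with a Linear Output:** A *$d$-layer sum* is a function
$$V(x)=\alpha_0+\sum_i\alpha_ig_i(x),\qquad x\in\{0,1\}^n,$$
where the $\alpha_i$ are integers and the $g_i$ are nodes of a circuit of depth at most $d$. Its *weight* is the weight of the circuit plus $\sum_i|\alpha_i|$. Its *length* is the weight of the circuit plus the total number of bits of the $\alpha_i$. Thus polynomial length permits exponentially large output coefficients.

Let $BIT_d$ be the class of families of functions that are one binary digit of a nonnegative $d$-layer sum of polynomial length. Then
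$$\widehat{LT}_{d+1}\subseteq BIT_d\subseteq\widehat{LT}_{d+2}.\tag{1}$$
For the first inclusion, add a large power of two to the weighted sum of the output element and read the corresponding digit. By (K1), this works even if the output element has arbitrary real coefficients. For the second, reduce the $\alpha_i$ modulo a large power of two and apply (K3).

**Multiple Product:** $MULTIPLE\ PRODUCT$ asks for the product of $N$ nonnegative $N$-bit integers. Siu, Bruck, Kailath and Hofmeister [19] computed it in depth 5. Siu and Roychowdhury [20], building on [7], reduced the depth to 4. They also placed multiplication, division and powering in $\widehat{LT}_3$, which is optimal for those problems [8, 16, 21].

For multiple product, the lower bound of [8] excludes only depth 2. The closest earlier work is that of Krause [12], who showed that the Chinese remainder method used for the other problems does not give depth 3 here. To our knowledge, there has been no evidence against depth-3 circuits designed in other ways.

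**Main Results:** We first show that the projections of the bits of multiple product are exactly the functions in $BIT_2$ (Theorem 1). In particular, every function in $\widehat{LT}_3$ is one bit of a product. We then show that any inverse-polynomial advantage of depth-$d$ circuits on one explicit $BIT_d$ function, with uniformly random inputs, collapses $TC^0$ to depth $d+1$ (Theorems 2 and 3). Together these give our main result (Theorem 4):
$$MULTIPLE\ PRODUCT\in\widehat{LT}_3\iff TC^0=\widehat{LT}_3 .$$
The reduction loses only a polynomial in the weight, so it applies to superpolynomial bounds as well.

Several ingredients have precedents.

* Threshold and arithmetic circuits were known to simulate each other with a constant-factor loss in depth [1, 15]. Here we cannot afford to lose even one layer.
* Extracting a coefficient from a product by interpolation is due to Ben-Or (see [17]). Kumar [13] uses lowest-order terms of perturbed products to study depth-3 arithmetic circuits.
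* Our randomization is modeled on Kilian's randomization of branching programs [11] and on information-theoretic garbled circuits [10].
* Chen and Ren [6] and Chen, Lu, Lyu and Oliveira [4] used randomized encodings to turn average-case circuits for $NC^1$ into linear approximations. The XOR lemma of [5] serves a similar purpose. We follow this plan with an encoding that preserves the exact depth.

## 2 Main Results

Throughout, $d$ and $\Delta$ are constants, and polynomial bounds may depend on them.

**Definition:** Let
$$P_{1,N}=X_1X_2\cdots X_N,\qquad P_{\Delta+1,N}=\prod_{i=1}^N\sum_{j=1}^N P_{\Delta,N}(X^{ij}),$$
where the $X^{ij}$ are disjoint lists of variables. $NESTED\ PRODUCT_\Delta$ asks for the value of $P_{\Delta,N}$ on nonnegative $N$-bit integers. The case $\Delta=1$ is multiple product.

Two facts follow by induction on $\Delta$, for any integer $c$.

* *Scaling.* The polynomial $cP_{\Delta,N}$ is obtained from $P_{\Delta,N}$ by multiplying some variables by $c$. It suffices to scale the first factor.
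* *Padding.* The constant $c$ is obtained from $P_{\Delta,N}$ by fixing its variables to $0$, $1$ or $c$. Hence, for any $N'>N$, the polynomial $cP_{\Delta,N}$ is obtained from $P_{\Delta,N'}$ by fixing variables to these values.

We say that $V$ is a *block* of $Z$ if the binary digits of $V$ occur in $Z$ at consecutive positions that do not depend on the input. We shall use the following test. Suppose that $Z\ge0$ and $0\le V<2^K$ are integers, $J\ge K$, and
$$\frac{Z}{2^J}\equiv\frac{V+1/2}{2^K}+\epsilon\pmod 1,\qquad|\epsilon|<2^{-K-1}.\tag{2}$$
Then the fractional part of $Z/2^J$ lies strictly between $V/2^K$ and $(V+1)/2^K$. So $V$ occupies positions $J-K,\dots,J-1$ of $Z$.

The first lemma is standard (cf. [8]).

**Lemma 1** *Let $U_1,U_2$ be $d$-layer sums of weight at most $s$, and let $F$ be integer-valued with $|F|\le 2^\ell$. Then $F(U_1,U_2)$ is a $(d+1)$-layer sum of weight $\mathrm{poly}(s,2^\ell)$ and length $\mathrm{poly}(s,\ell)$.*

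**Proof:** The sum $U=U_1+(2s+1)U_2$ determines both $U_1$ and $U_2$, and lies in an interval $[z_0,z_1]$ of length $O(s^2)$. Regard $F$ as a function of $U$, and write
$$F(U)=F(z_0)+\sum_{z_0<z\le z_1}\bigl(F(z)-F(z-1)\bigr)[U\ge z].\qquad\square$$

**Two layers as one level of products:** The next lemma replaces two threshold layers by a single level of multiplication.

**Lemma 2** *Let $V$ be a $2\Delta$-layer sum of length $s$. Then, for all $x\in\{0,1\}^n$,*
$$V(x)=\sum_{r=1}^R\beta_r\,P_{\Delta,N}(\lambda_r(x)),$$
*where each $\beta_r$ is rational and each $\lambda_r$ is a list of integer affine forms in $x$. The numbers $R$ and $N$ and the bit lengths of all coefficients are $\mathrm{poly}(s)$.*

**Proof:** By inserting identity elements $[y-1\ge0]$, we may assume that each layer reads only the preceding one and that $V$ reads only the last. Then $V$ is a linear combination of 1 and of functions $[u\ge0]$, where
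$$u=w_0+\sum_{k=1}^h w_k[L_k\ge0]$$
and the $L_k$ are $(2\Delta-2)$-layer sums. All values of $u$, $L_k$ and $w_k$ lie in $I=\{-W,\dots,W\}$ for some $W=\mathrm{poly}(s)$.

By the invertibility of the Vandermonde matrix, the functions $u\mapsto\gamma^u$, for $\gamma=1,\dots,2W+1$, form a basis of $\mathbb Q^I$. Hence $[u\ge0]$ is a rational combination of them. Fix $\gamma$ and put
$$a_{kz}=\frac{\gamma^{\,w_k[z\ge0]}}{\prod_{z'\in I,\ z'\ne z}(z-z')},\qquad Q(t)=\prod_{k=1}^h\prod_{z\in I}\bigl(L_k-z+t\,a_{kz}\bigr).$$
Fix an input $x$. For each $k$, exactly one factor vanishes at $t=0$, namely the one with $z=L_k$. Therefore
$$\prod_{z\in I}(L_k-z+t\,a_{kz})=t\,\gamma^{\,w_k[L_k\ge0]}+(\text{higher powers of }t).$$
It follows that the coefficient of $t^h$ in $Q$ is $\gamma^{u-w_0}$. The degree of $Q$ is at most $D=h|I|$. By interpolation, this coefficient is a rational combination of $Q(0),\dots,Q(D)$, with multipliers independent of $x$.

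Thus $V$ is a rational combination of polynomially many products, whose factors have the form $L_k+\text{constant}$. By Cramer's rule, all the rationals involved have $\mathrm{poly}(s)$ bits. Move the denominator of each factor into the outer coefficient. Each factor is now a $(2\Delta-2)$-layer sum of polynomial length.

If $\Delta=1$, the factors are integer affine forms, and padding completes the proof. If $\Delta>1$, apply the lemma inductively to each factor. Move the common denominator of its coefficients outside, absorb the remaining integer coefficients by scaling, and pad to a common $N$. $\square$

Lemma 2 leaves two obstacles. There are many products instead of one, and an affine form is not a projection. A single application of the Chinese remainder theorem removes both.

**Lemma 3** *Let $\Phi$ be $P_{\Delta,N}$ or the one-variable polynomial $X^N$. Suppose that*
$$V(x)=\sum_{r=1}^R\beta_r\Phi(\lambda_r(x))$$
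*takes integer values in $[0,2^K)$, where the $\beta_r$ are rational and the $\lambda_r$ are lists of integer affine forms. Let $s$ bound $n,N,R,K$ and the bit lengths of all coefficients. Then there are nonnegative integers $\theta$ and $X_j(x)$ of $\mathrm{poly}(s)$ bits such that $V(x)$ is a block of $\theta\,\Phi(X(x))$. The number $\theta$ is constant, and every digit of every $X_j(x)$ is $0$, $1$ or a variable $x_i$.*

**Proof:** Add one more term, with coefficient $1/2$ and with constant forms on which $\Phi=1$. We may then assume that the sum equals $V+1/2$. Let $\Lambda=2^{\mathrm{poly}(s)}$ bound all the $|\Phi(\lambda_r(x))|$.

Choose an even multiple $C$ of $R!$ with $\mathrm{poly}(s)$ bits and $C>2^{K+2}R\Lambda$. Set $q_r=1+rC$. These numbers are odd. They are also pairwise coprime: a common divisor of $q_r$ and $q_{r'}$ divides $r'q_r-rq_{r'}=r'-r$, hence divides $C$, and hence is 1. Let $M=\prod_r q_r$, and let $e$ be the number of bits of $M$.

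Write the $j$th form of $\lambda_r$ as $c_{rj0}+\sum_ic_{rji}x_i$. For $0\le i\le n$, choose $a_{ji}\in[0,M)$ such that
$$a_{ji}2^{ie}\equiv c_{rji}\pmod{q_r}\quad\text{for every }r,$$
and define
$$X_j(x)=a_{j0}+\sum_{i=1}^n a_{ji}2^{ie}x_i .$$
The summands occupy disjoint digit positions, so each digit of $X_j$ is $0$, $1$ or some $x_i$. Since $\Phi$ has integer coefficients,
$$\Phi(X(x))\equiv\Phi(\lambda_r(x))\pmod{q_r}\quad\text{for every }r.$$

Let $h_r=\lfloor\beta_rq_r/2^K\rfloor$, and let $\tau$ be the fractional part of $\sum_rh_r/q_r$. Modulo 1,
$$\tau\,\Phi(X(x))\equiv\sum_r\frac{h_r}{q_r}\Phi(\lambda_r(x))=\frac{V(x)+1/2}{2^K}+\epsilon,\qquad|\epsilon|\le\frac{R\Lambda}{C}<2^{-K-2}.$$
Finally, take $J=\mathrm{poly}(s)$ with $2^J>2^{K+2}(1+\max_x\Phi(X(x)))$, and set $\theta=\lfloor2^J\tau\rfloor$. Replacing $\tau$ by $\theta/2^J$ adds an error smaller than $2^{-K-2}$. So (2) holds with $Z=\theta\,\Phi(X(x))$. $\square$

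The converse direction is the familiar residue algorithm [2, 9, 20]. We include it in order to count the layers.

**Lemma 4** *On $N$-bit inputs, $P_{\Delta,N}$ is a block of a nonnegative $2\Delta$-layer sum of length $\mathrm{poly}(N)$. Each power $X^k$ with $k\le N$ is a block of a nonnegative 1-layer sum of length $\mathrm{poly}(N)$.*

**Proof:** Fix a prime $p\le\mathrm{poly}(N)$. Call an integer-valued function *$h$-readable* if its residue modulo $p$ is determined by two $h$-layer sums of polynomial weight. An input number $\sum_i2^ix_i$ is 0-readable, through $\sum_i(2^i\bmod p)x_i$, and so are its powers.

Suppose that $Z_1,\dots,Z_N$ are $h$-readable. Let $\mathrm{ind}$ be a discrete logarithm modulo $p$, with $\mathrm{ind}(0)=0$. By Lemma 1,
$$\sum_j(Z_j\bmod p),\qquad\sum_j\mathrm{ind}(Z_j),\qquad\sum_j[p\text{ divides }Z_j]$$
are $(h+1)$-layer sums of polynomial weight. The first determines $\sum_jZ_j$ modulo $p$, and the other two determine $\prod_jZ_j$ modulo $p$. Hence $P_{\Delta,N}$ is $(2\Delta-1)$-readable.

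Let $Z<2^K$ be the number to be computed, where $K=\mathrm{poly}(N)$. Let $M$ be the product of the first $2K+3$ primes, and put $A=\lceil M/2^{K+1}\rceil$. For each of these primes let
$$r_p=(2Z+1)\,A\,(M/p)^{-1}\bmod p.$$
By the Chinese remainder theorem, modulo 1,
$$\sum_p\frac{r_p}{p}\equiv\frac{(2Z+1)A}{M}=\frac{Z+1/2}{2^K}+\epsilon,\qquad0\le\epsilon<2^{-K-2}.$$
Take $J=O(K)$ with $2^J>(2K+3)2^{K+2}$. By the test (2), $Z$ is a block of $\sum_p\lfloor2^Jr_p/p\rfloor$. Each summand is a function of $Z\bmod p$, so Lemma 1 computes it with one more layer. $\square$

We can now describe exactly what a product computes.

**Theorem 1** *Every nonnegative $2\Delta$-layer sum of length $s$ is a block of a projection of $NESTED\ PRODUCT_\Delta$, with $N=\mathrm{poly}(s)$ or any larger $N$. A family of Boolean functions is in $BIT_{2\Delta}$ if and only if it is a projection of an output bit of $NESTED\ PRODUCT_\Delta$ with polynomial $N$.*

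**Proof:** Apply Lemmas 2 and 3. Then pad, both to include the factor $\theta$ and to make $N$ at least the bit length of every input number. The converse follows from Lemma 4, because $BIT_{2\Delta}$ is closed under projections. $\square$

By (1), we have the following consequence.

**Corollary 1** *Every function in $\widehat{LT}_3$ is one bit of a product of polynomially many integers of polynomial length, whose digits are constants and input variables. This remains true if the output element has arbitrary real coefficients.*

**Randomizing a circuit without adding depth:** Hardness for $\widehat{LT}_3$ is compatible with membership in $\widehat{LT}_3$. To derive a collapse, we must make the output element of a hypothetical depth-3 circuit act *linearly*, so that it can be merged with the layer above it. We do this by averaging over inputs whose distribution depends only on the value being computed.

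Fix $s\ge2$, and let $m$ be the least prime larger than $2s$, so that $m<4s$. Define functions $G_d$ over $\mathbb F_m$ by
$$G_0(y)=y_1+\dots+y_s,\qquad G_{d+1}=\sum_{i=1}^sB_{i,A_i}.$$
Here the $A_i$ and $B_{i,z}$, for $1\le i\le s$ and $z\in\mathbb F_m$, are the values of $G_d$ on $s(m+1)$ disjoint lists of variables. Thus $A_i$ points to an entry of the $i$th table, and the selected entries are added.

The function $G_d$ has $\mathrm{poly}(s)$ variables. By induction it is uniformly distributed on a uniform input, so all its fibers $G_d^{-1}(v)$ have the same size. Identify $\mathbb F_m$ with $\{0,\dots,m-1\}$ and put
$$H_{d,s}=[G_d>m/2].$$
We regard $H_{d,s}$ as a Boolean function by writing each variable with $\lceil\log_2m\rceil$ bits, read modulo $m$.

**Lemma 5** *$H_{d,s}$ is a digit of a nonnegative $d$-layer sum of length $\mathrm{poly}(s)$.*

**Proof:** We claim that $G_d\equiv U\pmod m$ for some nonnegative $d$-layer sum $U$ of polynomial weight. This is clear for $d=0$. For the inductive step, write $G_{d+1}=\sum_{i,z}[A_i=z]B_{i,z}$ and apply Lemma 1 to each term.

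Now take $J=O(\log s)$ with $2^J>2m\max U$, and let $V=\lceil2^J/m\rceil U$. Then $0\le V/2^J-U/m<1/(2m)$. Since $m$ is odd, the fractional part of $V/2^J$ is at least $1/2$ exactly when $G_d>m/2$. So $H_{d,s}$ is digit $J-1$ of $V$. $\square$

An *expression of height 0* is a sum of $s$ functions from $\{0,1\}^n$ to $\mathbb F_m$, each depending on at most one bit. An *expression of height $d+1$* is a sum $\sum_{i=1}^sF_i(E_i)$, where the $E_i$ have height $d$ and the $F_i:\mathbb F_m\to\mathbb F_m$ are arbitrary. If $E$ has height $d$, then so does $\kappa E+\mu$, for any constants $\kappa$ and $\mu$.

**Lemma 6** *For every expression $E$ of height $d$ there is a random projection $\rho$ such that, for each fixed $x$, the point $\rho(x)$ is uniformly distributed on $G_d^{-1}(E(x))$.*

**Proof:** It is enough that each $\mathbb F_m$-coordinate of $\rho(x)$ depend on at most one bit of $x$, since each of its digits is then a constant or a literal. Let $(\mu_1,\dots,\mu_s)$ be uniform among the tuples with sum zero. For height 0, add $\mu_i$ to the $i$th summand of $E$ and output the $s$ results.

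Suppose that $E=\sum_iF_i(E_i)$ has height $d+1$. Choose further independent uniform elements $\sigma_i$ and $\kappa_{i,z}$ of $\mathbb F_m$, and set
$$A_i=E_i+\sigma_i,\qquad B_{i,z}=\kappa_{i,z}(E_i+\sigma_i-z)+F_i(z-\sigma_i)+\mu_i .$$
For each outcome of the random choices, these are expressions of height $d$. For a fixed $x$, their values are distributed as follows.

1. The vector $A$ is uniform.
2. Given $\sigma$, the selected entries $B_{i,A_i}=F_i(E_i(x))+\mu_i$ are uniform subject to having sum $E(x)$.
3. Given $\sigma$ and $\mu$, the other entries are independent and uniform, because each $\kappa_{i,z}$ with $z\ne A_i$ has a nonzero multiplier.

For every $A$, the equation $\sum_iB_{i,A_i}=E(x)$ has the same number of solutions $B$. Hence $(A,B)$ is uniform over all its solutions.

Now apply the induction hypothesis independently to each $A_i$ and $B_{i,z}$, and concatenate the results. Since the fibers of $G_d$ have equal size, the resulting point is uniform on $G_{d+1}^{-1}(E(x))$. $\square$

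The *advantage* of a Boolean function $g$ on $H_{d,s}$ is
$$\bigl|\Pr[g=1\mid H_{d,s}=1]-\Pr[g=1\mid H_{d,s}=0]\bigr|,$$
where the variables are independent and uniform in $\mathbb F_m$.

**Theorem 2** *Let $g$ be any Boolean function with advantage at least $\delta>0$ on $H_{d,s}$. Then every circuit of depth $d+2$ and weight at most $s$ is equivalent to one threshold element, with input coefficients $\pm1$, applied to $O(s^7/\delta^2)$ projections of $g$.*

**Proof:** Let $\varphi(v)=\Pr[g=1\mid G_d=v]$, and let $\bar\varphi$ be the mean of $\varphi$ over $\mathbb F_m$. Two averages of values of $\varphi$ differ by at least $\delta$. So there is a $\mu$ for which $\eta=\varphi(\mu)-\bar\varphi$ satisfies $|\eta|\ge\delta/2$.

Given an expression $E$ of height $d$, choose $\kappa\in\mathbb F_m$ uniformly, and let $\rho$ be the random projection of Lemma 6 for $\kappa E+\mu$. The value $\kappa E(x)+\mu$ equals $\mu$ if $E(x)=0$, and is uniform otherwise. Hence, for every $x$,
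$$\mathbb E\,g(\rho(x))=\bar\varphi+\eta\,[E(x)=0].\tag{3}$$

Consider now the given circuit. Each node of depth at most $h+1$ has the form $[U\ge0]$, where $U$ is an integer affine form in the nodes of depth at most $h$, and $|U|\le s$. (For an input, take $U=x_i-1$.) Since $m>2s$, such a node is a function of $U\bmod m$. There are at most $s$ nodes. By induction on $h$, every integer affine form in the nodes of depth at most $h$ is therefore, modulo $m$, an expression of height $h$.

The output of the circuit is $[T\ge0]$, where $T=w_0+\sum_iw_i[U_i\ge0]$ and each $U_i$ is, modulo $m$, an expression of height $d$. Moreover,
$$[U_i\ge0]=\sum_{z=0}^s[U_i-z\equiv0\!\!\pmod m].$$
Repeating each term $|w_i|$ times, we obtain
$$T=w_0+\sum_{j=1}^q\varepsilon_j[E_j=0],$$
where $q\le s(s+1)$, each $\varepsilon_j$ is $\pm1$, and each $E_j$ has height $d$. We may assume $q\ge1$.

We finish by sampling, as in [3, 18]. For each $j$, draw $t=O(q^2s/\delta^2)$ independent projections $\rho_{j1},\dots,\rho_{jt}$ as in (3) for $E_j$. Apply Hoeffding's inequality and a union bound over the at most $q2^s$ pairs $(j,x)$. For some outcome, every empirical mean is within $|\eta|/(3q)$ of its expectation. For this outcome,
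$$w_0+\frac1\eta\sum_{j=1}^q\varepsilon_j\Bigl(\frac1t\sum_{l=1}^tg(\rho_{jl}(x))-\bar\varphi\Bigr)$$
is within $1/3$ of the integer $T(x)$ for every $x$. Comparing it with $-1/2$ gives the output of the circuit. This comparison is a threshold element with input coefficients $\pm1$ on $qt=O(s^7/\delta^2)$ projections of $g$. Its constant term may be taken to be an integer of magnitude at most $qt+1$. $\square$

**Theorem 3** *For each $d\ge1$ the following are equivalent.*

*(a) $BIT_d\subseteq\widehat{LT}_{d+1}$.*

*(b) For all $s$, some circuit of depth $d$ and weight $\mathrm{poly}(s)$ has advantage $1/\mathrm{poly}(s)$ on $H_{d,s}$.*

*(c) $TC^0=\widehat{LT}_{d+1}$; equivalently, $LT_e\subseteq\widehat{LT}_{d+1}$ for every constant $e$.*

**Proof:** The two forms of (c) are equivalent by (K2), and (c) implies (a) by (1).

Assume (a). By Lemma 5, $H_{d,s}$ has a circuit of depth $d+1$ and weight $S=\mathrm{poly}(s)$. We use the discriminator argument of [8]. The weighted sum of the output element is at least 0 when $H_{d,s}=1$, and at most $-1$ otherwise. Its two conditional means therefore differ by at least 1. So some node feeding the output element has advantage at least $1/S$. This proves (b).

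Assume (b). By Theorem 2, every circuit of depth $d+2$ has an equivalent circuit of depth $d+1$ and polynomially larger weight. In a deeper circuit, make this replacement for each node of depth $d+2$. The total depth drops by one. A constant number of repetitions proves (c). $\square$

We now come to the main result. Let $S(N)$ be the least number such that each bit of the product of $N$ $N$-bit integers has a depth-3 circuit of weight at most $S(N)$.

**Theorem 4** *There is a constant $c$ such that every depth-4 circuit of weight $s\ge2$ has an equivalent depth-3 circuit of weight at most $s^c\,S(s^c)^3$. Moreover,*
$$MULTIPLE\ PRODUCT\in\widehat{LT}_3\iff\widehat{LT}_4=\widehat{LT}_3\iff TC^0=\widehat{LT}_3 .$$

**Proof:** By Lemma 5 and Theorem 1, for every sufficiently large constant $c$, the function $H_{2,s}$ is a projection of a bit of multiple product with $N=s^c$. Take a depth-3 circuit of weight at most $S=S(N)$ for this bit. By the discriminator argument above, the projection of one of its subcircuits of depth at most 2 has advantage at least $1/S$ on $H_{2,s}$.

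Theorem 2 now expresses the given depth-4 circuit as a threshold of $O(s^7S^2)$ projections of this subcircuit. Each of them has weight $O(S+s)$. This proves the weight bound, and also the first implication from left to right.

If $\widehat{LT}_4=\widehat{LT}_3$, then (1) and Theorem 3 give $TC^0=\widehat{LT}_3$. Finally, suppose that $TC^0=\widehat{LT}_3$. For each $N$, select a bit of the product that requires weight $S(N)$. By Lemma 4 and (1), these bits form a family in $\widehat{LT}_4$, and hence in $\widehat{LT}_3$. So $S(N)$ is polynomially bounded. $\square$

Thus, up to polynomial changes in the parameters, multiple product is as hard for depth 3 as any function in $\widehat{LT}_4$. For example, if it has depth-3 circuits of weight $2^{N^{o(1)}}$, then every function in $\widehat{LT}_4$ has depth-3 circuits of weight $2^{n^{o(1)}}$.

The same lemmas apply at other depths.

**Theorem 5** *$NESTED\ PRODUCT_\Delta$ is in $\widehat{LT}_{2\Delta+2}$. It is in $\widehat{LT}_{2\Delta+1}$ if and only if $TC^0=\widehat{LT}_{2\Delta+1}$.*

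**Proof:** The upper bound follows from Lemma 4 and (1). If the problem is in $\widehat{LT}_{2\Delta+1}$, then so is all of $BIT_{2\Delta}$ by Theorem 1, and Theorem 3 applies. For the converse, select the most expensive bit for each $N$, as above. $\square$

Let $POWERING$ be the problem of computing $X,X^2,\dots,X^N$ from an $N$-bit integer $X$.

**Theorem 6** *A family of Boolean functions is in $BIT_1$ if and only if it is a projection of an output bit of $POWERING$ with polynomial $N$.*

**Proof:** One direction is Lemma 4. For the other, let $V=\alpha_0+\sum_i\alpha_i[L_i\ge0]$ be a nonnegative 1-layer sum, where the $L_i$ are affine forms with $|L_i|\le W$. Take the least $k\ge2W$ such that $k+1$ is a power of two.

Every function on $\{-W,\dots,W\}$ agrees with a polynomial of degree at most $k$. The polynomials $(L+z)^k$, for $z=0,\dots,k$, form a basis of these polynomials. So $V$ is a rational combination of $k$th powers of integer affine forms, with coefficients of polynomial bit length. By Lemma 3, $V$ is a block of $\theta X^k$, where $X$ is a projection.

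For a sufficiently large polynomial $b$, the number $Y=X+\theta2^b$ is also a projection, and
$$Y^{k+1}\equiv X^{k+1}+2^b(k+1)\,\theta X^k\pmod{2^{2b}}.$$
The two terms occupy disjoint digit positions below $2b$. Since $k+1$ is a power of two, $V$ is a block of $Y^{k+1}$. $\square$

## 3 Concluding Remarks

Multiple sum, powering and multiple product are universal for networks with a linear output and with zero, one and two hidden layers, respectively. This explains the depths 2, 3 and 4 of the known circuits for them. Removing a layer from the last of these circuits, by any method, would bring every constant-depth, polynomial-size threshold network down to depth 3.

We have not proved that $\widehat{LT}_3\ne\widehat{LT}_4$. The optimality of depth 4 is conditional on this separation, and Theorem 4 shows that no weaker assumption would do.

Goldmann, Håstad and Razborov [7] showed that polynomial-size depth-$d$ circuits in which only the output element is required to have small weights compute exactly $\widehat{LT}_d$. The equivalences in Theorem 4 therefore also cover depth-3 circuits with arbitrary weights in both hidden layers. Our argument does not cover large weights at the output element, and whether multiple product is in $LT_3$ remains open.

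## References

[1] M. Agrawal, E. Allender, and S. Datta. On $TC^0$, $AC^0$, and arithmetic circuits. *J. Comput. System Sci.*, 60, 2000.

[2] P. Beame, S. Cook, and H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Comput.*, 15, 1986.

[3] J. Bruck and R. Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. *SIAM J. Comput.*, 21, 1992.

[4] L. Chen, Z. Lu, X. Lyu, and I. C. Oliveira. Majority vs. approximate linear sum and average-case complexity below $NC^1$. *Proc. ICALP*, 2021.

[5] L. Chen, X. Lyu, and R. Williams. Almost-everywhere circuit lower bounds from non-trivial derandomization. *Proc. FOCS*, 2020.

[6] L. Chen and H. Ren. Strong average-case lower bounds from non-trivial derandomization. *Proc. STOC*, 2020.

[7] M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2, 1992.

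[8] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *J. Comput. System Sci.*, 46, 1993.

[9] W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. System Sci.*, 65, 2002.

[10] Y. Ishai and E. Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. *Proc. ICALP*, 2002.

[11] J. Kilian. Founding cryptography on oblivious transfer. *Proc. STOC*, 1988.

[12] M. Krause. A note on realizing iterated multiplication by small depth threshold circuits. *ECCC* Report TR95-009, 1995.

[13] M. Kumar. On the power of border of depth-3 arithmetic circuits. *ACM Trans. Comput. Theory*, 12, 2020.

[14] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[15] J. H. Reif and S. R. Tate. On threshold circuits and polynomial computation. *SIAM J. Comput.*, 21, 1992.

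[16] A. A. Sherstov. Powering requires threshold depth 3. *Inform. Process. Lett.*, 102, 2007.

[17] A. Shpilka and A. Wigderson. Depth-3 arithmetic circuits over fields of characteristic zero. *Computational Complexity*, 10, 2001.

[18] K.-Y. Siu and J. Bruck. Neural computing with small weights. *Advances in Neural Information Processing Systems 4*. Proofs appear in: On the power of threshold circuits with small weights. *SIAM J. Discrete Math.*, 4(3):423–435, 1991.

[19] K.-Y. Siu, J. Bruck, T. Kailath, and T. Hofmeister. Depth efficient neural networks for division and related problems. *IEEE Trans. Inform. Theory*, 39, 1993.

[20] K.-Y. Siu and V. Roychowdhury. On optimal depth threshold circuits for multiplication and related problems. *SIAM J. Discrete Math.*, 7, 1994.

[21] I. Wegener. Optimal lower bounds on the depth of polynomial-size threshold circuits for some arithmetic functions. *Inform. Process. Lett.*, 46, 1993.
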